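\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reduce}{\texttt{ReduceWeights}}
\newcommand{\grow}{\texttt{GrowAndAbsorb}}
\newcommand{\algbox}[1]{\par\bigskip\noindent
  \fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\bigskip}

\begin{document}

\title{Weighted Graphs as Sums of Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Teng proved that spectral sparsifiers exist by writing an
unweighted graph as a sum of graphs of conductance $\Omega(1/\log n)$ that have
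$O(n\log n)$ vertices in total. With weights in $[1,U]$, their argument gives
$O(n\log(nU))$ vertices. We determine how far this bound can be improved.

We prove that the optimal total for arbitrary weights is $\Theta(n\log n)$ at
every conductance $0<\phi\le c/\log n$, where $c$ is an absolute constant. The
upper bound allows the weight of an edge to be divided among summands, and the
lower bound holds whether or not this is allowed. For $\phi\le c/\log^2 n$ and
weights in $[1,U]$, the optimal total is
$\Theta(n\min\{\log n,\,1+\log(nU)/\log(1/\phi)\})$.

The $O(n\log n)$ bound is existential. We also give a nearly-linear time
randomized algorithm that writes any weighted graph as a sum of graphs of
conductance at least $1/2$ and graphs of polynomially bounded weight ratio, with
every vertex in $O(\log n)$ summands.
\end{abstract}

\section{Introduction}

Many problems on graphs are easiest on graphs of high conductance. One may often
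solve such a problem on an arbitrary graph $G$ by writing
\begin{equation}\label{eqn:sum}
  G=H_1+\dots+H_k,
\end{equation}
where every $H_i$ has conductance at least $\phi$, and then adding up the
solutions for the summands. Graphs are added by adding the weights of
corresponding edges, and the conductance of $H_i$ is measured by its own weights
and degrees. We call \eqref{eqn:sum} a \emph{$\phi$-sum}. The \emph{load} of a
vertex is the number of summands in which it has an edge, and the \emph{size} of
the sum is the total of the loads. When the solution for a summand costs an
amount proportional to its number of vertices, as a sparsifier does, the size
governs the cost for $G$.

Spielman and Teng~\cite[Section 7]{ST} obtained their existence theorem for
spectral sparsifiers in this way. They partition the vertices into parts of
conductance $\Omega(1/\log n)$ while cutting at most half of the edges, and then
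recurse on the edges that were cut. For an unweighted graph this gives a sum of
size $O(n\log n)$. If the weights lie in $[1,U]$, the recursion gives size
$O(n\log(nU))$, which says nothing once $U$ is exponential in $n$. To sparsify
such graphs they set sums of expanders aside, and instead contract the heavy
edges before treating the light ones~\cite[Section 10.2]{ST}.

We ask how small a $\phi$-sum can be. Let $s(n,U,\phi)$ be the least number such
that every graph with $n\ge4$ vertices and edge weights in $[1,U]$ has a
$\phi$-sum of at most that size. We write $U=\infty$ for unrestricted weights.
Our main result is that, for an absolute constant $c>0$,
\begin{equation}\label{eqn:main}
  s(n,\infty,\phi)=\Theta(n\log n)
  \qquad\text{for all } 0<\phi\le c/\log n .
\end{equation}
So the dependence on the weights can be removed entirely, at the loss of a
constant factor in conductance. The remaining factor of $\log n$ cannot be
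removed, no matter how small a conductance one is willing to accept. At slightly
smaller conductance we determine the answer for every $U\ge1$:
\begin{equation}\label{eqn:allU}
  s(n,U,\phi)=\Theta\left(n\cdot\min\left\{\log n,\;
     1+\frac{\log(nU)}{\log(1/\phi)}\right\}\right)
  \qquad\text{for all } 0<\phi\le c/\log^2 n .
\end{equation}
There is also little room to raise the conductance, as
\begin{equation}\label{eqn:large}
  n^{1+\phi/32}/32\le s(n,1,\phi)\le s(n,\infty,\phi)
  \le O(n^{1+4\phi}\log^2 n)
  \qquad\text{for all } 0<\phi\le 1/4 .
\end{equation}
Thus all graphs have $\phi$-sums of nearly-linear size precisely when
$\phi=O(\log\log n/\log n)$.

Most of our work goes into the upper bound in \eqref{eqn:main}. It divides the
weights of edges among summands, it bounds the average load rather than the
maximum, and we claim no running time for it. We have not tried to optimize its
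constants. A simpler construction, \reduce, runs in nearly-linear time and
reduces arbitrary weights to polynomially bounded ones. It implies that every
weighted graph has an $\Omega(1/\log n)$-sum of maximum load $O(\log^2 n)$.

\section{The Bigger Picture}

A single partition of the vertices into parts of high conductance is well
understood. Such partitions also appear in the work of Kannan, Vempala and
Vetta~\cite{KVV} and of Trevisan~\cite{Trevisan}. The hypercube shows that
conductance of order $1/\log n$ is the best one can ensure while keeping a
constant fraction of the edges~\cite{AALO}, and Moshkovitz and
Shapira~\cite{MS} prove related bounds using subgraphs of the hypercube.
Saranurak and Wang~\cite{SW} find such partitions in nearly-linear time with a
polylogarithmic loss. Bansal, Jambulapati and Saranurak~\cite{BJS} come within a
factor $\log^{o(1)}n$ of the optimal trade-off in polynomial time.

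Sums that cover all of the edges are usually obtained by repeating such a
partition. The unweighted version is a standard tool; see
\cite[Theorem 2.5]{LWZ} and \cite{GKKS}. With weights, a factor of $\log U$
enters. It appears in the deterministic sparsifiers of Li and
Saranurak~\cite{LS}, in the directed sparsifiers of Ahmadinejad et
al.~\cite{APPSV}, and in the overlap of the related effective-resistance
partitions of \cite[Corollary 4.6]{PSZZ}. We know of no earlier nearly-linear
bound on the size of a $\phi$-sum that is independent of $U$, and of no earlier
superlinear lower bound for $\phi\le1/\log n$. Chen, Kapralov, Makarov and
Mazzali~\cite{CKMM} prove a lower bound for repeated partitioning of a different
kind, on the space needed to compute it in a stream.

Our results bear on any notion of approximation that is preserved by addition.
If weighted graphs of conductance $\Omega(1/\log n)$ have approximations with $k$
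edges per vertex, then by \eqref{eqn:main} all weighted graphs have
approximations with $O(kn\log n)$ edges. The notion need not behave well under
contraction. In the other direction, suppose that we partition the edges into
expanders and replace each by a connected spanning subgraph, as in
\cite[Section 7.2]{ST}. The number of edges we keep is at least half the size of
the sum. By Theorem~\ref{thm:lower}, this is $\Omega(n\log n)$ for some weighted
graphs. When the conductance is at least $1/\mathrm{polylog}\,n$, it is
$\Omega(n\log n/\log\log n)$ for some unweighted graphs.

We borrow several ideas. Growing regions from randomly ordered sources, with a
vertex joining only when a source beats all earlier ones, is the idea behind
Cohen's least-element lists~\cite{Cohen}; see also~\cite{BGSS}. Finding an
expander by maximizing a size-adjusted density, as in Lemma~\ref{lem:extract},
is a familiar device in the spirit of Koml\'os and Szemer\'edi~\cite{KS}. The
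repeated doubling of mass in Lemma~\ref{lem:spread} resembles the capacity
releasing diffusion of Wang et al.~\cite{WFHMR}. Theorem~\ref{thm:cube} extends
the usual argument with coordinate cuts of the hypercube.

\section{Outline}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:examples} gives
three examples that show what weights change. We prove the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:bounded} collects the upper bounds
that depend on $U$. In Section~\ref{sec:reduce} we present \reduce\ and finish
the proof of \eqref{eqn:large}. In Section~\ref{sec:optimal} we construct sums
of size $O(n\log n)$ and finish the proofs of \eqref{eqn:main} and
\eqref{eqn:allU}. Section~\ref{sec:final} lists the questions we leave open.

\section{Background and Notation}\label{sec:notation}

Logarithms written $\log$ have base $2$. All graphs are undirected, have no
loops or parallel edges, and share a vertex set $V$ of size $n\ge4$. We identify
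a graph $H$ with its weight function $w_H$, which is zero on non-edges. We write
$H\le G$ if $w_H\le w_G$ on every pair. We let $V(H)$ be the set of non-isolated
vertices of $H$, and $H(S)$ be the subgraph induced on $S$. The \emph{weight
ratio} of a graph is its largest edge weight divided by its smallest.

For a function $\mu$ on $V$ we write $\mu(S)=\sum_{v\in S}\mu(v)$. The weighted
degree of $v$ is $d_H(v)$, and $\vol(H)=d_H(V)$. The total weight of the edges
with exactly one endpoint in $S$ is $\partial_H(S)$. We call $H$ a
\emph{$\phi$-expander} if
\[
  \partial_H(S)\ge\phi\min\bigl(d_H(S),\,d_H(V-S)\bigr)
  \qquad\text{for all }S\subseteq V .
\]
To prove this, it suffices to fix one vertex and to show
$\partial_H(S)\ge\phi\, d_H(S)$ for every $S$ that avoids it. Summands with no
edges are always discarded.

\section{A few examples}\label{sec:examples}

\subsection{Example 1: A Star and a Path}

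A star is a $1$-expander whatever its weights are. So one summand can hold edges
of very different weights. On the other hand, a path with weights $W,1,W$ has
conductance $1/(2W+1)$. Light edges may hang from a heavy region, but they may
not be all that joins two heavy regions.

\subsection{Example 2: Matchings of Different Weights}

For even $n$, divide the complete graph into $n-1$ perfect matchings and give
the $i$th matching weight $W^{i}$, for a huge $W$. If we first group the edges
by weight and then decompose each group, every summand is a single edge and the
size is $n(n-1)$. We will do better by growing each summand outward from a seed,
along edges of decreasing weight. Once a vertex is attached by a heavy edge, the
summand can take in any much lighter edge at that vertex. If the other endpoint
is already present, this adds nothing to the size.

\subsection{Example 3: A Weighted Hypercube}

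Give the edges in direction $t$ of the hypercube weight $W^{-t}$. The edges in
the first $t$ directions form disjoint subcubes. By Example~1, a subgraph of
high conductance can use them in only one of these subcubes. It follows that
such a subgraph has at most as many edges as vertices. As the hypercube has
$(n/2)\log n$ edges, every partition of them into expanders has size
$\Omega(n\log n)$. We now make this quantitative, and show that dividing the
weights does not help.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower Bound at Every Conductance]\label{thm:lower}
For all $0<\phi\le1$ and $1\le U\le\infty$,
\[
  s(n,U,\phi)\ge\frac n8\min\left\{\left\lfloor\frac{\log n}{2}\right\rfloor,\;
   1+\left\lfloor\frac{\log(nU)}{3\log(4/\phi)}\right\rfloor\right\}.
\]
\end{theorem}

\begin{proof}
Let $L$ be the minimum in the statement. Set $b=\lfloor n/2^L\rfloor$,
$K=\lceil2/\phi\rceil+1$ and $\Delta_t=K^{L-t}$ for $1\le t\le L$. We have
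$K\le4/\phi$ and $b\ge\lfloor\sqrt n\rfloor\ge n^{1/3}$, and so
$\Delta_t\le bU$.

The graph $G$ has the $N=2^Lb\ge n/2$ vertices $\{0,1\}^L\times\{1,\dots,b\}$,
along with $n-N$ isolated vertices that we ignore. Whenever two strings $x$ and
$y$ differ only in coordinate $t$, we join the $b$ copies of $x$ to the $b$
copies of $y$ by a regular bipartite graph of degree $\min(b,\Delta_t)$, with
weights $\Delta_t/\min(b,\Delta_t)\in[1,U]$. These edges form \emph{layer $t$},
in which every vertex has weighted degree $\Delta_t$.

For $H\le G$, let $m_t$ be the total weight of $H$ in layer $t$, and define
$\val(H)=\sum_t m_t/\Delta_t$. This is additive in $H$, and $\val(G)=LN/2$. So
it suffices to prove that every $\phi$-expander $H\le G$ satisfies
\begin{equation}\label{eqn:val}
  \val(H)\le2|V(H)| .
\end{equation}

For $0\le t\le L$, a \emph{$t$-cell} is a set of vertices obtained by fixing
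coordinates $t+1,\dots,L$. Each edge of layer $t$ joins the two $(t-1)$-cells
that make up some $t$-cell. Only edges of later layers leave a $t$-cell. Call a
cell $B$ \emph{heavy} if $d_H(B)>\vol(H)/2$, and \emph{light} otherwise. There
is at most one heavy $t$-cell, and the heavy cells are nested.

Let $m_t'$ be the weight of $H$ in layer $t$ that lies inside light $t$-cells.
Summing $d_H(B)\le\partial_H(B)/\phi$ over these cells gives
$m_t'\le\phi^{-1}\sum_{u>t}m_u$. Therefore
\[
  \sum_t\frac{m'_t}{\Delta_t}
  \le\frac1\phi\sum_u\frac{m_u}{\Delta_u}\sum_{t<u}K^{t-u}
  \le\frac{\val(H)}{\phi(K-1)}\le\frac{\val(H)}2 .
\]
If $t\ge1$ and there is a heavy $t$-cell, choose a light $(t-1)$-cell $B_t$
inside it. Every edge of layer $t$ in the heavy cell has an endpoint in $B_t$,
and so
\[
  m_t-m'_t\le\Delta_t\,|B_t\cap V(H)| .
\]
The sets $B_t$ are disjoint, because for $t<u$ the set $B_t$ lies in the heavy
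$(u-1)$-cell while $B_u$ is a light one. Thus
$\sum_t(m_t-m_t')/\Delta_t\le|V(H)|$, which proves \eqref{eqn:val}.
\end{proof}

\begin{theorem}[Lower Bound at High Conductance]\label{thm:cube}
For all $0<\phi\le1$, $s(n,1,\phi)\ge n^{1+\phi/32}/32$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log n\rfloor$ and $a=\lfloor\phi k/32\rfloor$. It suffices to
prove $s(n,1,\phi)\ge2^{k+a}/4$. If $a=0$, a matching on $2^k$ vertices shows
this. Otherwise, let $G$ join the strings in $\{0,1\}^k$ that are at Hamming
distance exactly $2a$, and let $\Delta$ be its degree.

Let $H\le G$ be a $\phi$-expander of total weight $m$. Choose $z\in\{0,1\}^k$ so
that in each coordinate the vertices that disagree with $z$ have at most half of
the volume of $H$. Every edge crosses $2a$ coordinate cuts, and so
\[
  \sum_v d_H(v)\,\mathrm{dist}(v,z)\le 2am/\phi .
\]
The vertices farther than $r=4a/\phi$ from $z$ therefore have total degree at
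most $m/2$. Hence edges of total weight at least $m/2$ have both endpoints
within distance $r$ of $z$. Assign each such edge to an endpoint $u$ that is
farthest from $z$. The edge then flips at least $a$ of the at most $r$
coordinates in which $u$ differs from $z$. The fraction of the edges of $G$ at
$u$ that do this is at most
\[
  \binom{2a}{a}(r/k)^a\le(4r/k)^a\le2^{-a}.
\]
So $m\le2^{1-a}\Delta|V(H)|$. As $G$ has total weight $2^{k-1}\Delta$, the bound
follows.
\end{proof}

\section{Decomposing Graphs with Bounded Weights}\label{sec:bounded}

The arguments in this section are standard in kind. We include them because we
need the conductance to be independent of the weights, and we need every vertex
of an extracted expander to give up a fixed fraction of its degree.

\begin{lemma}[Extracting an Expander]\label{lem:extract}
Let $R$ be a graph with at least one edge, and let $0<\epsilon\le1$. There is a
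non-empty $S\subseteq V(R)$ such that $Q=R(S)$ is an $(\epsilon/4)$-expander and
$d_Q(v)\ge n^{-\epsilon}d_R(v)/2$ for all $v\in S$.
\end{lemma}

\begin{proof}
For non-empty $S\subseteq V(R)$, let $\rho(S)=\vol(R(S))/d_R(S)$. Choose $S$ to
maximize $\rho(S)|S|^{-\epsilon}$, and put $\rho=\rho(S)$. Comparing with $V(R)$
gives $\rho\ge n^{-\epsilon}$, and in particular $|S|\ge2$.

Split $S$ into non-empty sets $A$ and $B$ with $|A|\le|B|$. By maximality,
$\rho(B)\le\rho$ and $\rho(A)\le2^{-\epsilon}\rho$. So
\begin{align*}
  2\partial_Q(A)&=\rho\, d_R(S)-\vol(R(A))-\vol(R(B))\\
  &\ge\rho\, d_R(A)-\vol(R(A))
  \;\ge\;(2^\epsilon-1)\vol(R(A)).
\end{align*}
It follows that
\[
  d_Q(A)=\vol(R(A))+\partial_Q(A)
  \le\left(1+\frac{2}{\epsilon\ln2}\right)\partial_Q(A)
  \le\frac4\epsilon\,\partial_Q(A).
\]
When $A=\{v\}$, the first inequality above reads $2d_Q(v)\ge\rho\, d_R(v)$.
\end{proof}

\begin{lemma}[Bounded Weights]\label{lem:bounded}
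The edges of a graph of weight ratio at most $U$ can be partitioned into
$\phi$-expanders so that every load is at most
\begin{itemize}
\item[(B.1)] $1+2n^{4\phi}\ln(nU)$, if $\phi\le1/4$;
\item[(B.2)] $1+2\log(n^2U)/\log(1/\phi)$, if $\phi\le1/(4\log^2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Scale the weights into $[1,U]$. For (B.1), repeatedly remove the expander given
by Lemma~\ref{lem:extract} with $\epsilon=4\phi$. Each time a vertex is used,
its remaining degree is multiplied by at most $1-n^{-\epsilon}/2$. A non-zero
degree lies between $1$ and $nU$.

For (B.2), start with the single part $V$. As long as the graph induced on some
part is not a $\phi$-expander, split that part along a violating cut. Charge the
weight of the cut to the side with fewer vertices, at most $\phi\, d_G(v)$ to
each $v$. A vertex is charged at most $\log n$ times. So the fraction of the
total weight that is cut is at most $2\phi\log n\le\sqrt\phi$. Output the parts
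and repeat on the cut edges. The total weight starts below $n^2U$, and no edges
remain once it is below $1$.
\end{proof}

\section{Reducing the Range of the Weights}\label{sec:reduce}

We now turn the idea of Example~2 into an algorithm. We count each comparison
and arithmetic operation on weights as one step.

\begin{theorem}[\reduce]\label{thm:reduce}
Given a graph $G$ with $m$ edges and arbitrary positive weights, \reduce\
returns graphs $H_s$ and $G_b$ with $G=\sum_sH_s+\sum_bG_b$ such that
\begin{itemize}
\item[(R.1)] every $H_s$ is a $(1/2)$-expander,
\item[(R.2)] every $G_b$ has weight ratio at most $4n^2$, and
\item[(R.3)] every vertex is in at most $20\log n$ of these graphs.
\end{itemize}
Its expected running time is $O(n+m\log^2n)$.
\end{theorem}

Let $K=2n^2$. For a vertex $s$, let $a_s:V\to[0,\infty]$ be the least function
with $a_s(s)=\infty$ and
\begin{equation}\label{eqn:reach}
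  a_s(v)\ge\min\bigl(w_G(u,v),\,a_s(u)\bigr)/K\qquad\text{for all }u\ne v .
\end{equation}
If $v\ne s$ and $a_s(v)>0$, then equality holds for some $u$, which we call the
\emph{parent} of $v$. Given an order on $V$, we say that $s$ \emph{claims} $v$
if $a_s(v)$ is positive and exceeds $a_{s'}(v)$ for every $s'$ before $s$. If
$s$ claims $v\neq s$, then it also claims the parent $u$. Indeed, an earlier
$s'$ with $a_{s'}(u)\ge a_s(u)$ would have $a_{s'}(v)\ge a_s(v)$ by
\eqref{eqn:reach}.

\algbox{$(\{H_s\},\{G_b\})=\reduce(G)$
\begin{enumerate}
\item Order $V$ at random and compute the claims. Repeat until no vertex is
  claimed more than $4\log n$ times.
\item For each $s$, let $H_s$ be the tree that joins each $v\ne s$ claimed by
  $s$ to its parent by an edge of weight $a_s(v)$. Let $G'=G-\sum_sH_s$.
\item For each edge $(u,v)$ of $G$, of weight $w$:
  \begin{enumerate}
  \item if some $s$ claims both $u$ and $v$ and has
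    $\max(a_s(u),a_s(v))\ge Kw$, add the weight of $(u,v)$ in $G'$ to one such
    $H_s$;
  \item otherwise, add that weight to $G_b$, where $K^b\le w<K^{b+1}$.
  \end{enumerate}
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Each of the $n$ trees uses at most a $1/K$ fraction of the weight of an edge. So
$G/2\le G'\le G$, which gives (R.2).

For (R.1), let $S\subseteq V(H_s)-\{s\}$ be non-empty, and let $x\in S$ maximize
$a_s$. The edge from $x$ to its parent leaves $S$, so
$\partial_{H_s}(S)\ge a_s(x)$. An edge inside $S$ receives weight at most
$a_s(x)/K$ in step 2, and at most as much again in step 3. Thus
\[
  d_{H_s}(S)\le\partial_{H_s}(S)+2n^2a_s(x)/K\le2\,\partial_{H_s}(S).
\]

For (R.3), suppose that an edge $(u,v)$ of weight $w$ reaches step 3(b). Let $s$
be the first vertex in the order with $a_s(u)\ge w/K^2$. Then $s$ claims $u$. By
\eqref{eqn:reach}, every earlier $s'$ has $a_{s'}(v)<w/K$. If we had
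$a_s(u)\ge Kw$, then $a_s(v)\ge w/K$, so $s$ would claim $v$ and step 3(a) would
apply. Hence $a_s(u)/K<w\le K^2a_s(u)$. For each $s$ that claims $u$, this range
allows at most four values of $b$. So each claim on $u$ accounts for at most
five of the graphs containing $u$.

It remains to bound the time. The number $N_v$ of claims on $v$ is at most the
number of records in a random permutation of $n$ items. Position $i$ is a record
with probability $1/i$, independently of the other positions. So
$\E[N_v]=O(\log n)$ and $\E[2^{N_v}]\le n+1$. An attempt at step 1 therefore
fails with probability at most $n(n+1)/n^4\le1/2$. As the vertices claimed by
$s$ are closed under taking parents, we can find them by Dijkstra's algorithm
from $s$, in decreasing order of $a_s$, scanning a vertex only if its value
beats its previous best. An attempt scans the edges at $v$ only $N_v$ times. In
step 3 we compare two sorted lists of length $O(\log n)$ for each edge.
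\end{proof}

Applying (B.1) to each $G_b$ proves the following corollary, which together with
Theorem~\ref{thm:cube} gives \eqref{eqn:large}.

\begin{corollary}\label{cor:maxload}
For $0<\phi\le1/4$, every weighted graph has a $\phi$-sum of maximum load
$O(n^{4\phi}\log^2n)$.
\end{corollary}

In place of (B.1) one may run any algorithm designed for polynomially bounded
weights. The graphs $G_b$ are edge-disjoint, so a nearly-linear running time is
preserved, and the load grows by a factor of $O(\log n)$.

\section{Sums of Optimal Size}\label{sec:optimal}

Corollary~\ref{cor:maxload} pays $\log n$ for every claim on a vertex. In this
section we lower that price to a constant on average. We allow the vertices to
have arbitrary costs, as this takes no extra work.

\begin{theorem}[Sums of Optimal Size]\label{thm:optimal}
There is an absolute constant $C$ for which the following holds. For every graph
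$G$ with arbitrary positive weights and every $\pi:V\to(0,\infty)$, there is a
$\phi$-sum for $G$ with
\begin{itemize}
\item[(O.1)] $\phi=2^{-36}/\log n$, and
\item[(O.2)] $\sum_v\pi(v)\,\load(v)\le C\,\pi(V)\log n$.
\end{itemize}
\end{theorem}

With $\pi\equiv1$, Theorems~\ref{thm:lower} and~\ref{thm:optimal} give
\eqref{eqn:main}. Together with (B.2), they give \eqref{eqn:allU}.

We first partition the edges into expanders that we call \emph{blocks}. There
may be far too many of these. We then grow summands from random seeds. A summand
that holds part of a block can spread over all of it, at a lower weight. A
summand that holds a constant fraction of a block, at a high enough weight,
absorbs the block. We will charge the cost of whatever is not absorbed to
quantities that total $O(\log n)$ at each vertex. Throughout,
$\phi_0=1/(4\log n)$.

\subsection{Blocks and Levels}

For a block $Q$ we write $\pi(Q)=\pi(V(Q))$. The \emph{share} in $Q$ of a set
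$S$ is $\pi(S\cap V(Q))/\pi(Q)$. Each block will have an integer \emph{level}.
For a block $Q$ of level $t$, define
\[
  \beta_Q(v)=2^t\pi(v)^2/d_Q(v)\quad\text{for }v\in V(Q),
\]
and set $\beta_Q(v)=0$ elsewhere. A vertex may lie in many blocks of one level,
and $\beta_Q$ divides its cost among them.

\begin{lemma}[Blocks]\label{lem:blocks}
The edges of $G$ can be partitioned into $\phi_0$-expanders, and these can be
given levels, so that for every $t$ and every block $Q$ of level $t$,
\begin{itemize}
\item[(L.1)] $\vol(Q)\le2^{t+2}\pi(Q)$, and $d_Q(v)\ge2^{t-2}\pi(v)$ for
  $v\in V(Q)$;
\item[(L.2)] for every $v$, the sum of $\beta_{Q'}(v)$ over the blocks $Q'$ of
  level $t$ is at most $16\pi(v)$;
\item[(L.3)] if $S$ has share at least $p$ in $Q$, then
  $\beta_Q(S)\ge p^2\pi(Q)/4$.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{$t$-core} of a graph $R$ is the largest set $Z$ such that
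$d_{R(Z)}(v)\ge2^t\pi(v)$ for all $v\in Z$. Start with $R=G$ and with $t$ so
large that the $t$-core is empty. While $R$ has edges, do the following. If the
$t$-core $Z$ is empty, decrease $t$ by one. Otherwise, apply
Lemma~\ref{lem:extract} to $R(Z)$ with $\epsilon=1/\log n$, make the result a
block of level $t$, and remove its edges from $R$.

Each vertex of a block contributes at least a quarter of its degree in the core,
which gives the second part of (L.1). When a block of level $t$ is removed, the
$(t+1)$-core is empty. So we can delete the vertices of the block one at a time,
each having degree less than $2^{t+1}\pi(v)$ when it is deleted. This gives the
first part of (L.1).

Let $Q_1,\dots,Q_r$ be the blocks of level $t$ that contain $v$, in order. Let
$\delta_k$ be the degree of $v$ in the $t$-core just before $Q_k$ is removed.
The core only shrinks, so $\delta_{k+1}\le3\delta_k/4$. Also
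$\delta_r\ge2^t\pi(v)$. Hence
$d_{Q_k}(v)\ge\delta_k/4\ge(4/3)^{r-k}2^{t-2}\pi(v)$, and summing a geometric
series gives (L.2).

For (L.3) we may assume $S\subseteq V(Q)$. By Cauchy--Schwarz and (L.1),
$\pi(S)^2\le2^{-t}\beta_Q(S)\vol(Q)\le4\beta_Q(S)\pi(Q)$.
\end{proof}

All of our charging goes through the following consequence of (L.2) and (L.3).

\begin{claim}\label{clm:charge}
Let $\mathcal Q$ be a set of blocks, and let $Z$ be a set of pairs $(v,t)$.
Suppose that for every $t$ and every $Q\in\mathcal Q$ of level $t$, the set
$\{v:(v,t)\in Z\}$ has share at least $p$ in $Q$. Then
\[
  \sum_{Q\in\mathcal Q}\pi(Q)\le\frac{64}{p^2}\sum_{(v,t)\in Z}\pi(v).
\]
\end{claim}

\subsection{Spreading Through an Expander}

The next lemma attaches all of an expander to a small part of it. One should
think of $\alpha$ as a supply held by the vertices that are already attached.
The new graph $H$ carries enough of this supply to pay for its own degrees and
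to leave something over at every vertex. When the supply is small, the amount
left over shrinks polynomially, but the conductance does not suffer.

\begin{lemma}[Spreading]\label{lem:spread}
Let $Q$ be a $\phi$-expander with $\phi\le1$, and let $\ell\ge1$ be an integer.
Let $0\le\alpha\le d_Q$ satisfy $\alpha(V)\ge2^{-\ell}\vol(Q)$. Then there is a
graph $H\le Q/3$ such that
\[
  d_H(S)+4^{-\ell}d_Q(S)-\alpha(S)\le(2/\phi)\,\partial_H(S)
  \qquad\text{for all }S\subseteq V.
\]
\end{lemma}

\begin{proof}
We first describe one doubling step. Let $0\le\mu\le d_Q$ with
$\mu(V)\le\vol(Q)/2$. Consider the pairs $(f,\nu)$ in which $0\le\nu\le d_Q$ and
$f$ is a flow with $|f(e)|\le w_Q(e)/\phi$ whose net inflow at each $v$ is
$\nu(v)-2\mu(v)$. Every such pair has $\nu(V)=2\mu(V)$.

To see that a pair exists, choose $0\le\mu'\le d_Q-\mu$ with $\mu'(V)=\mu(V)$,
and set $\nu=\mu+\mu'$. For every $S$,
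\[
  |\mu'(S)-\mu(S)|\le\min\bigl(d_Q(S),d_Q(V-S)\bigr)\le\partial_Q(S)/\phi .
\]
So the max-flow min-cut theorem provides $f$.

Take a pair that minimizes $\sum_e|f(e)|$. Then $f$ is acyclic. Moreover, no
flow leaves a vertex $v$ with $\nu(v)<d_Q(v)$. If some did, we could follow it
to a vertex $z$ with no outflow, which has $\nu(z)>0$. Slightly reducing the
flow on this path, while raising $\nu(v)$ and lowering $\nu(z)$, would give a
better pair. We conclude that for all $v$,
\begin{equation}\label{eqn:traffic}
  \phi\sum_{e\ni v}|f(e)|\le\nu(v).
\end{equation}
If $\nu(v)=d_Q(v)$, this follows from the capacities. Otherwise the sum equals
the net inflow at $v$, which is at most $\nu(v)$.

Now scale $\alpha$ down to a function $\mu_0$ with $\mu_0(V)=2^{-\ell}\vol(Q)$.
For $k=1,\dots,\ell$, let $(f_k,\mu_k)$ be the result of the doubling step on
$\mu_{k-1}$. Then $\mu_\ell=d_Q$. Define
\[
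  w_H(e)=\phi\sum_{k=1}^\ell4^{-k}|f_k(e)|
  \qquad\text{and}\qquad
  \gamma=\sum_{k=1}^\ell4^{-k}\mu_k .
\]
We have $H\le Q/3$, and $d_H\le\gamma$ by \eqref{eqn:traffic}. The net inflow of
the flow $\sum_k4^{-k}f_k$ is
\[
  \sum_{k=1}^\ell4^{-k}(\mu_k-2\mu_{k-1})
  =\tfrac12\left(\gamma+4^{-\ell}d_Q-\mu_0\right).
\]
The lemma follows because the net inflow into $S$ is at most
$\partial_H(S)/\phi$.
\end{proof}

\subsection{Growing the Summands}

We grow one summand in each round. The \emph{height} of a vertex in a round
measures, on a logarithmic scale, how firmly it is attached to that summand. Its
\emph{record} $M(v)$ is the greatest height it has had so far.

Set $D=100$ and $J=\lceil\log(\pi(V)/\min_v\pi(v))\rceil$. For each level $t$
and each $0\le j\le J$, define
\[
  \inp(t,j)=\begin{cases}t&\text{if }j=0,\\ t-D&\text{if }j\ge1,\end{cases}
  \qquad
  \out(t,j)=t-D(j+1)-\frac{j}{j+1},
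  \qquad
  p_j=2^{-j-4}.
\]
The fractional term makes the numbers $\out(t,j)$ distinct. Note that
\begin{equation}\label{eqn:drop}
  \inp(t,j)-\out(t,j)\ge50(j+1).
\end{equation}
For a block $Q$ of level $t$, the \emph{move} $(Q,j)$ uses a share $p_j$ of $Q$
at height $\inp(t,j)$ to lift all of $Q$ to height $\out(t,j)$. We say that $Q$
is \emph{open} if the set $\{M\ge t-D\}$ has share less than $1/8$ in $Q$. The
move $(Q,j)$ is \emph{available} if $Q$ is open and $\{M<\out(t,j)\}$ has share
at least $1/4$ in $Q$. In particular, $(Q,0)$ is available whenever $Q$ is open.

\algbox{\grow

\smallskip
Set $M\equiv-\infty$. For rounds $i=1,2,\dots$:
\begin{enumerate}
\item Choose a seed uniformly from $V$. Switch on every pair $(t,0)$. Switch on
  each pair $(t,j)$ with $j\ge1$ independently with probability $j^{-3}$.
\item Set $h=+\infty$ at the seed and $h=-\infty$ elsewhere.
\item Go through the pairs $(t,j)$ that are on, in decreasing order of
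  $\out(t,j)$. For each block $Q$ of level $t$, if $(Q,j)$ is available and
  $\{h\ge\inp(t,j)\}$ has share at least $p_j$ in $Q$, then the move
  \emph{fires}: set $h(v)=\max(h(v),\out(t,j))$ for all $v\in V(Q)$.
\item Set $M=\max(M,h)$.
\end{enumerate}}

Let $h_i$ and $M_i$ be the heights and records at the end of round $i$. With
probability one every vertex is eventually a seed, and after that nothing
changes. Let $T_Q$ be the first round at the end of which $Q$ is not open. We
will use the following three facts.
\begin{itemize}
\item[(G.1)] For every $y$, the set $\{h_i\ge y\}$ is determined by $M_{i-1}$,
  the seed, and the switches with $\out(t,j)\ge y$. In particular, by
  \eqref{eqn:drop}, the set tested by a move in step 3 is already final.
\item[(G.2)] For a fixed seed and fixed switches, increasing the records can
  only decrease the heights, as it can only make fewer moves available.
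\item[(G.3)] Each move fires at most once, as it is unavailable afterwards. No
  move on $Q$ fires after round $T_Q$, and $(Q,0)$ can fire only in round $T_Q$.
\end{itemize}

We now convert a run of \grow\ into a sum. Suppose that $(Q,j)$ fires in round
$i$, where $Q$ has level $t$. Put $a=\inp(t,j)$ and $A=\{h_i\ge a\}$. Let
$\alpha$ equal $2^t\beta_Q/16$ on $A$ and zero elsewhere. By (L.1) we have
$\alpha\le d_Q$. By (L.3) and (L.1),
\[
  \alpha(V)\ge2^tp_j^2\,\pi(Q)/64\ge2^{-2j-16}\vol(Q).
\]
Apply Lemma~\ref{lem:spread} with $\ell=2j+16$, and multiply the resulting graph
by $2^{a-t-j}$. We obtain a graph $H_{Q,j}\le2^{-j}Q/3$ such that, for all $S$,
\begin{equation}\label{eqn:move}
  d_{H_{Q,j}}(S)
  +\underbrace{2^{a-t-5j-32}\,d_Q(S)}_{\text{credit}}
  -\underbrace{2^{a-j}\beta_Q(A\cap S)/16}_{\text{debit}}
  \le\frac{2}{\phi_0}\,\partial_{H_{Q,j}}(S).
\end{equation}
The \emph{remainder} of $Q$ is $Q$ minus the graphs $H_{Q,j}$ of all the moves
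on $Q$ that ever fire. By (G.3), it lies between $Q/3$ and $Q$. So it is a
$(\phi_0/3)$-expander.

We say that $Q$ is \emph{absorbed} in round $i$ if $(Q,0)$ fires in that round.
Let $P_i$ be the sum of the graphs $H_{Q,j}$ of the moves that fire in round $i$
and of the remainders of the blocks absorbed in round $i$. Then
\begin{equation}\label{eqn:output}
  G=\sum_iP_i+\sum_{Q\text{ never absorbed}}(\text{remainder of }Q).
\end{equation}

\begin{lemma}[Conductance]\label{lem:conductance}
Every $P_i$ is a $(2^{-34}\phi_0)$-expander.
\end{lemma}

\begin{proof}
Add up \eqref{eqn:move} over the moves that fire in round $i$. Consider a vertex
$v$ other than the seed, and let $y=h_i(v)$. If $y=-\infty$, then $v$ has no
debit. Otherwise, only moves with $\inp(t,j)\le y$ debit $v$. By (L.2), its
total debit is at most
\[
  \sum_{j\ge0}2^{-j}\sum_{t\,:\,\inp(t,j)\le y}2^{\inp(t,j)}\pi(v)
  \le2^{y+2}\pi(v).
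\]
Some move with $\out(t,j)=y$ fired on a block containing $v$. By (L.1) and
\eqref{eqn:drop}, this move alone credits $v$ with at least
$2^{\inp(t,j)-5j-34}\pi(v)\ge2^{y+16}\pi(v)$. So the debit of $v$ is at most
half of its credit.

Each block $Q$ absorbed in this round contributes credit $2^{-32}d_Q$, and its
remainder has degrees at most $d_Q$. Thus, for every $S$ that avoids the seed,
$2^{-33}d_{P_i}(S)\le(2/\phi_0)\,\partial_{P_i}(S)$.
\end{proof}

\subsection{Two Measures of Progress}

We say that $v$ is \emph{raised} in round $i$ if $h_i(v)>M_{i-1}(v)$, and we
then call $h_i(v)$ a \emph{record value} of $v$. Let $N(v)$ be the number of
rounds in which $v$ is raised. The heights in different rounds are not
independent, but (G.2) is enough to bound the number of records.

\begin{lemma}[Records]\label{lem:records}
For every $v$, $\E[N(v)]\le\log n+3$.
\end{lemma}

\begin{proof}
Let $N_i$ count the raises of $v$ in the first $i$ rounds. Let $\rho_i$ be the
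probability that $v$ is raised in round $i$, given the earlier rounds. By (G.2),
$\rho_{i+1}\le\rho_i$.

Condition on the first $i-1$ rounds. Let $Y=h_i(v)$, and let $Y'$ be an
independent copy of $Y$. If $v$ is raised, then (G.2) gives
$\rho_{i+1}\le\Pr[Y'>Y\mid Y]$. By symmetry,
\[
  \E\bigl[\rho_{i+1}\one\{v\text{ is raised in round }i\}\bigr]
  \le\Pr\bigl[Y'>Y>M_{i-1}(v)\bigr]\le\rho_i^2/2 .
\]
Therefore
\[
  \E\bigl[2^{N_i}\rho_{i+1}\bigr]
  \le2^{N_{i-1}}\bigl((1-\rho_i)\rho_i+\rho_i^2\bigr)=2^{N_{i-1}}\rho_i .
\]
So $2^{N_i}\rho_{i+1}$ is a non-negative supermartingale whose initial value is
at most $1$. As long as $v$ has not been a seed, $\rho_{i+1}\ge1/n$. Once it has
been, it is never raised again. The maximal inequality now gives
$\Pr[N(v)>k]\le n2^{-k}$, and we sum over $k\ge0$.
\end{proof}

We call a block of level $t$ \emph{$j$-near} if the vertices that have a record
value in $[\out(t,j),t)$ have share at least $1/32$ in it. A given number lies
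in this interval for at most $D(j+1)+1$ levels $t$. So Claim~\ref{clm:charge}
and Lemma~\ref{lem:records} imply
\begin{equation}\label{eqn:near}
  \E\Bigl[\sum_{Q\text{ is $j$-near}}\pi(Q)\Bigr]
  =O\bigl((j+1)\,\pi(V)\log n\bigr).
\end{equation}

Our second measure tracks how unlikely a height was at the moment it was first
reached. For a vertex $v$ and a real $y$, let $r$ be the first round with
$M_r(v)\ge y$. Define $\sigma(v,y)$ to be the probability that a fresh round,
run with records $M_{r-1}$, gives $v$ height at least $y$. As $v$ could be the
seed, $1/n\le\sigma(v,y)\le1$. By (G.2), $\sigma(v,y)$ is non-increasing in $y$.

We call a pair $(v,t)$ \emph{steep} if, for some $j\ge1$,
\[
  \sigma(v,\out(t,j))\ge2^{j/2}\sigma(v,t-D).
\]
A block of level $t$ is \emph{steep} if $\{v:(v,t)\text{ is steep}\}$ has share
at least $1/2$ in it.

\begin{lemma}[Steep Blocks]\label{lem:steep}
With probability one, $\sum_{Q\text{ steep}}\pi(Q)=O(\pi(V)\log n)$.
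\end{lemma}

\begin{proof}
Fix $v$. Take the largest level $t$ for which $(v,t)$ is steep, along with a $j$
that shows this. Discard the $Dj+1\le2Dj$ integers $t'$ with
$t'-D\in[\out(t,j),t-D]$, and repeat with the steep levels that remain. The
chosen intervals are disjoint, and across each of them $\log\sigma(v,\cdot)$
falls by at least $j/2$. Its total fall is at most $\log n$. So $(v,t)$ is steep
for at most $4D\log n$ levels $t$, and we apply Claim~\ref{clm:charge}.
\end{proof}

\subsection{Vertices That Are Reached Early}

For a block $Q$ of level $t$, let $X_Q$ be the share in $Q$ of the set
$\{M_{T_Q-1}\ge t-D\}$. When $Q$ is absorbed, these vertices may have to join a
new summand without being raised. There can be polynomially many levels, so it
is not enough to know that each $X_Q$ is small. We will show that if many rounds
each reach a small part of $Q$, then either one of them is likely to spread over
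$Q$, or $Q$ is steep.

\begin{lemma}[Early Vertices]\label{lem:early}
For every block $Q$,
\[
  \E\bigl[X_Q\one\{Q\text{ is not steep}\}\bigr]
  \le\sum_{j=1}^J9j^32^{-j/2}\Pr[Q\text{ is $j$-near}].
\]
\end{lemma}

\begin{proof}
Let $t$ be the level of $Q$, and write $T=T_Q$. All shares are taken in $Q$. Let
$x_i$ be the share of $\{h_i\ge t-D\}$. For $1\le j\le J$, call round $i$ a
\emph{$j$-hit} if $x_i\ge p_j$. If $i<T$ and $x_i>0$, then $p_J\le x_i<1/8$, and
the least $j\ge1$ for which round $i$ is a $j$-hit satisfies $x_i\le2^{-j}$.
Hence
\begin{equation}\label{eqn:hits}
  X_Q\le\sum_{i<T}x_i\le\sum_{j=1}^J2^{-j}\cdot
  \#\{i<T:\text{round $i$ is a $j$-hit}\}.
\end{equation}

Fix $j$, and put $q=j^{-3}$, $y=\out(t,j)$ and $\Lambda=8\cdot2^{j/2}/q$. Let
$F$ be the first round at the end of which $\{M<y\}$ has share less than $1/4$.
The move $(Q,j)$ is available exactly in the rounds $i\le\min(F,T)$. If $F<T$,
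then the vertices with $y\le M_F(v)<t-D$ have share at least $5/8$. So
\begin{equation}\label{eqn:FT}
  \Pr[F<T]\le\Pr[Q\text{ is $j$-near}].
\end{equation}
Given the rounds before $i$, let $\lambda_i$ be the probability that round $i$
is a $j$-hit, and let $g_i$ be the expected share of the vertices whose record
first reaches $t-D$ in round $i$. By (G.2), $\lambda_i$ is non-increasing. We
divide the $j$-hits with $i<T$ into three kinds.

\smallskip
\emph{Hits with $i\le F$.}
Whether round $i$ is such a hit is determined by the earlier rounds and the set
$\{h_i\ge t-D\}$. By (G.1), this is independent of the switch $(t,j)$ in round
$i$. If round $i$ is such a hit and that switch is on, then $(Q,j)$ fires, and
so $F=i<T$. Thus the expected number of these hits is at most $\Pr[F<T]/q$.

\smallskip
\emph{Hits with $i>F$ and $\lambda_i\le\Lambda g_i$.}
The event $\{F<T,\ F<i\}$ is determined by the rounds before $i$. So the
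expected number of these hits is at most
\[
  \Lambda\;\E\Bigl[\sum_i\one\{F<T,\ F<i\}\,g_i\Bigr]\le\Lambda\Pr[F<T].
\]
The inequality holds because each record reaches $t-D$ for the first time only
once, so the shares whose expectations are the $g_i$ sum to at most $1$.

\smallskip
\emph{Hits with $i>F$ and $\lambda_i>\Lambda g_i$.}
We show that if there is such a round $i<T$, then $Q$ is steep. The vertices of
$Q$ with $M_F(v)\ge y$ have share more than $3/4$. Each of them first reached
$y$ in some round $r\le F$, in which $(Q,j)$ was available. By (G.1), a fresh
round with records $M_{r-1}$ fires this move with probability $q\lambda_r$. So
these vertices satisfy
\[
  \sigma(v,y)\ge q\lambda_r\ge q\lambda_i .
\]
Next, the vertices with $M_{i-1}(v)<t-D$ have share more than $7/8$. By Markov's
inequality, those among them whose probability of reaching $t-D$ in round $i$
exceeds $8g_i$ have share at most $1/8$. The others have share more than $3/4$,
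and they first reach $t-D$ in round $i$ or later. By (G.2), they satisfy
\[
  \sigma(v,t-D)\le8g_i<8\lambda_i/\Lambda=2^{-j/2}q\lambda_i .
\]
The vertices that satisfy both bounds have share at least $1/2$. So $Q$ is
steep.

\smallskip
When $Q$ is not steep, only the first two kinds occur. The lemma follows from
\eqref{eqn:hits}, \eqref{eqn:FT} and $1/q+\Lambda\le9j^32^{j/2}$.
\end{proof}

We must also pay for the moves that fire on a block and leave it open. This is
the reason for the random switches. Without them, a single raise of a vertex
could be charged by moves at many different levels.

\begin{lemma}[Early Moves]\label{lem:moves}
Let $\mathcal Q_i$ be the set of blocks $Q$ with $i<T_Q$ on which a move fires
in round $i$. Then
\[
  \E\Bigl[\sum_i\sum_{Q\in\mathcal Q_i}\pi(Q)\Bigr]=O(\pi(V)\log n).
\]
\end{lemma}

\begin{proof}
Suppose that $(Q,j)$ fires in round $i<T_Q$, where $Q$ has level $t$. Then
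$j\ge1$ by (G.3). As the move was available, vertices of share at least $1/4$
are raised to height at least $\out(t,j)$. As $Q$ stays open, those that reach
$t-D$ have share less than $1/8$. So vertices of share at least $1/8$ are raised
to a height in $[\out(t,j),t)$.

Let $W_i(v)$ be the number of pairs $(t,j)$ with $j\ge1$ that are on in round
$i$ and satisfy $\out(t,j)\le h_i(v)<t$. By Claim~\ref{clm:charge},
\[
  \sum_{Q\in\mathcal Q_i}\pi(Q)
  \le2^{12}\sum_v\pi(v)\,W_i(v)\,\one\{v\text{ is raised in round }i\}.
\]
Condition on the earlier rounds and on the value $h_i(v)=y$. These determine
whether $v$ is raised. By (G.1), the event $h_i(v)=y$ does not depend on the
switches with $\out(t,j)<y$. At most one pair has $\out(t,j)=y$. So the
conditional expectation of $W_i(v)$ is at most
\[
  1+\sum_{j\ge1}\bigl(D(j+1)+1\bigr)j^{-3}=O(1).
\]
We finish by summing over $i$ and applying Lemma~\ref{lem:records}.
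\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
We use the sum \eqref{eqn:output}. Property (O.1) follows from
Lemma~\ref{lem:conductance} and the fact that remainders are
$(\phi_0/3)$-expanders. We will prove that (O.2) holds in expectation, and hence
for some run.

Every vertex of $P_i$ lies in a block $Q$ on which a move fires in round $i$,
and either $Q\in\mathcal Q_i$ or $i=T_Q$. Lemma~\ref{lem:moves} pays for the
vertices of the blocks in $\mathcal Q_i$. Lemma~\ref{lem:records} pays for the
vertices of $P_i$ that are raised in round $i$. For each block $Q$, it remains
to pay for its vertices that are not raised in round $T_Q$, and for its
remainder if it is never absorbed. Let $\kappa_Q$ be this cost, and let $t$ be
the level of $Q$.

If $Q$ is absorbed, then all of its vertices have height at least $t-D$ in round
$T_Q$. Those not counted by $X_Q$ are raised, and so $\kappa_Q\le X_Q\pi(Q)$.

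If $Q$ is not absorbed, then $\kappa_Q\le2\pi(Q)$. In round $T_Q$ the move
$(Q,0)$ was available and on, but did not fire. So $\{h_{T_Q}\ge t\}$ has share
less than $1/16$, while $\{M_{T_Q}\ge t-D\}$ has share at least $1/8$. It
follows that vertices of share at least $1/16-X_Q$ are raised to a height in
$[t-D,t)$. Hence either $X_Q\ge1/32$ or $Q$ is $0$-near.

In every case,
\[
  \kappa_Q\le\pi(Q)\Bigl(2\cdot\one\{Q\text{ is $0$-near}\}
   +64\cdot\one\{Q\text{ is steep}\}
   +64X_Q\one\{Q\text{ is not steep}\}\Bigr).
\]
By \eqref{eqn:near}, Lemma~\ref{lem:steep} and Lemma~\ref{lem:early},
\[
  \E\Bigl[\sum_Q\kappa_Q\Bigr]
  =O(\pi(V)\log n)\Bigl(1+\sum_{j\ge1}j^42^{-j/2}\Bigr)=O(\pi(V)\log n).
  \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:expected}
Every weighted graph has a probability distribution on $(2^{-36}/\log n)$-sums
under which every vertex has expected load at most $C\log n+1$.
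\end{corollary}

\begin{proof}
Otherwise, a hyperplane separates the convex hull of the load vectors from the
set of vectors with all entries below $C\log n+1$. Its normal is a non-zero
$\pi\ge0$ such that $\sum_v\pi(v)\,\load(v)\ge(C\log n+1)\pi(V)$ for every such
sum. Adding a small positive constant to $\pi$ contradicts
Theorem~\ref{thm:optimal}.
\end{proof}

\section{Final Remarks}\label{sec:final}

For arbitrary weights and conductance $c/\log n$, we have determined the optimal
size and the optimal expected load up to constant factors. The optimal maximum
load lies between $\Omega(\log n)$ and the $O(\log^2n)$ of
Corollary~\ref{cor:maxload}. Both of our constructions for arbitrary weights use
scaled-down copies of edges to reach new vertices. We do not know whether size
$O(n\log n)$ can be achieved by a partition of the edges, or whether sums of
that size can be found in nearly-linear time.

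Formula \eqref{eqn:allU} leaves out the conductances closest to $1/\log n$. For
unweighted graphs at $\phi=c/\log n$, Theorem~\ref{thm:lower} shows that the
$O(n\log n)$ bound of Spielman and Teng can be improved by at most a factor of
$O(\log\log n)$. We do not know whether that factor can be gained.

\end{document}
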